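# LIMITS TO TWISTING THE ALIVE PARTICLE FILTER

Claude

*Autonomous unpublished manuscript*

*Abstract:* The alive particle filter estimates an approximate likelihood of a hidden Markov model by simulating until $N$ pseudo-observations hit a ball around each observation. Persing and Jasra proposed to improve it, and the particle marginal Metropolis–Hastings (PMMH) algorithm built on it, by a change of measure on the whole particle system. We bound what such a twist can achieve when the observation law can only be simulated and, from every latent state, a simulation hits with probability at most $p\le 1/2$. Our main result covers their algorithm with any twisting function of the latent state, and every adaptive change to the law of the successive latent proposals. For every model with positive hit probabilities, every data length and every $N\ge3$, these twists raise the stationary PMMH acceptance rate by at most an absolute constant times $\sqrt p$. No mixing assumption is needed, and the order $\sqrt p$ is attained within this class. Under strong mixing we also treat every change of measure whose density remains valid for all simulators. Such a change removes at most a fraction $p+O(1/N)$ of the variance growth rate.

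## 1. Introduction

A hidden Markov model (HMM) describes a latent Markov chain that is seen through noisy observations. Sometimes an observation can be simulated from the latent state although its density cannot be evaluated. Approximate Bayesian computation (ABC) then replaces the density by the probability that a simulated observation *hits* a small ball around the real one. The alive particle filter [2, 12] estimates the resulting likelihood without bias, by simulating at each time until it has $N$ hits. It is designed for rare hits, and its estimate can be used in PMMH [3].

Whiteley and Lee [17] introduced importance sampling on an entire particle system. One samples the system from a *twisted* law and multiplies the likelihood estimate by a Radon–Nikodym derivative. Under strong mixing, the ideal twist keeps the relative variance bounded in the number $n$ of observations, with $N$ fixed. The idea is developed further in [1, 13].

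Persing and Jasra [14] carried this construction over to the alive filter and stated the same conclusion for it. However, their ideal twist forces a particle to hit, so its Radon–Nikodym derivative contains the unknown hit probabilities. Their experiments use twisting functions of the latent state alone. They find gains for PMMH in some cases but not in others, and attribute the difference to how well the ideal twist is approximated. This leaves open how much a better function, or a more elaborate change of measure, could gain.

We show that the gain is necessarily small when hits are rare from every state. Let $p$ bound the hit probabilities, and let $\alpha$ and $\widetilde\alpha$ be the stationary acceptance rates of the untwisted and twisted PMMH algorithms. Theorem 6.1 gives

$$\widetilde\alpha\le\alpha+C\sqrt p,\qquad \sqrt{\widetilde\alpha}\le\sqrt\alpha+C\sqrt{p\log(1/p)},$$

with $C$ absolute. It applies to the twist of [14] with any function of the latent state, and to every adaptive change of the successive latent proposals. The twist may be tuned with full knowledge of the model. Both orders are sharp within this class. Theorem 5.1 treats a larger class of twists under strong mixing, and bounds their variance growth rate from below.

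The closest earlier results concern variances. Choe, Byon and Chen [8] find the optimal importance density for independent inputs to a stochastic simulator, and the variance that it leaves. Whiteley and Lee [17] compute the asymptotic variance of their twisted filter for fixed $n$. The variance of the untwisted alive filter is studied in [12, 16], and Bornn et al. [5] limit the gain from a different device, the use of several pseudo-samples in ABC.

Variance comparisons do not order pseudo-marginal algorithms [4, Example 13]. The convex order does [4, Theorem 10], but the untwisted estimate need not be smaller in that order: twisting can reduce its variance by an arbitrarily large factor. We prove instead an approximate form of Peskun's ordering [15]. We know of no earlier bound on how much twisting can improve PMMH.

The word "twisting" is also used for auxiliary particle filters that change the proposal and weight each particle separately [10]. Our bounds do not apply to those methods, and Section 7 shows that they can escape the PMMH bound.

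Sections 2 and 3 fix the notation and review the alive filter. Section 4 defines the twists. Section 5 states the variance result and Section 6 the PMMH result. Section 7 gives examples, and Section 8 concludes. The proofs are in the appendix.

## 2. Notation and definitions

For a measure $\nu$, a kernel $f$ and a function $\varphi$, we use the usual notation $\nu(\varphi)$, $f(\varphi)$ and $\nu f$. The measure with density $\varphi$ with respect to $\nu$ is $\varphi\nu$. We write $\wedge$ and $\vee$ for minimum and maximum, and $(r)_j=r(r-1)\cdots(r-j+1)$.

The latent chain $K_1,\dots,K_n$ takes values in a standard Borel space. It has transition kernels $f_t$, where $f_1(k,\cdot)=\mu$ is the initial law. The *simulator* is the observation kernel $g(du\mid k)$. The data are fixed and arbitrary, and $B_t$ is the ABC ball around the $t$-th observation. The hit probabilities, the ABC likelihood and the look-ahead functions are

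$$a_t(k)=g(B_t\mid k),\qquad Z=\mathbb E\prod_{t=1}^n a_t(K_t),\qquad \beta_t(k)=\mathbb E\Big[\prod_{s>t}a_s(K_s)\,\Big|\,K_t=k\Big].$$

Let $\Psi_t(\eta)$ be the probability measure proportional to $a_t\,(\eta f_t)$. The ABC filter is $\eta_t=\Psi_t(\eta_{t-1})$, with $\eta_0$ arbitrary. All of these objects may depend on a parameter $\theta$. We always assume:

**(B1)** $N\ge3$, and $0<a_t(k)\le p\le1/2$ for all $t$, $k$ and $\theta$.

If the observation densities are uniformly bounded, $p$ can be taken proportional to the volume of the ball.

## 3. Brief review of the alive particle filter

Put $r=N-1$.

> **Algorithm 1: Alive particle filter**
>
> - Step 0: Set $t=1$ and $\eta_0^N=\eta_0$.
> - Step 1: Let $\Phi_t=\eta^N_{t-1}f_t$. For $i=1,2,\dots$, draw $k_t^i\sim\Phi_t$ and $u_t^i\sim g(\cdot\mid k_t^i)$. The particle $(k_t^i,u_t^i)$ is *alive* if $u_t^i\in B_t$ and *dead* otherwise. Stop at the $N$-th alive particle, and let $M_t+1$ be the number of particles drawn.
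> - Step 2: Let $\xi_t^1,\dots,\xi_t^N$ be the latent values of the alive particles. Call the first $r$ of them *survivors*, and let $\eta_t^N$ be their empirical measure. If $t<n$, increase $t$ and return to Step 1.

A *run* is the ordered list of all particles drawn. Its law is $\mathbb P$, and $\mathbb E_t$ denotes expectation given its first $t$ time steps. The likelihood estimate is $\widehat Z=\prod_t r/M_t$, and we write $W=\widehat Z/Z$.

Within one time step we condition on the past, drop the index $t$, and put

$$\bar a=\Phi(a),\qquad m=\frac r{\bar a},\qquad \rho=\frac{a\,\Phi}{\bar a},\qquad \Phi^\dagger=\frac{(1-a)\Phi}{1-\bar a},\qquad H=\frac{\beta}{\rho(\beta)}. \tag{3.1}$$

Given $M$ and the positions of the hits, the latent values are independent. They have law $\rho$ for alive particles and $\Phi^\dagger$ for dead ones. Given $M$, the first $M$ particles are exchangeable. Summing the probabilities $\mathbb P(M=i)=\binom ir\bar a^{r+1}(1-\bar a)^{i-r}$ gives, for $1\le j\le r$,

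$$\mathbb E\frac1{(M)_j}=\frac{\bar a^j}{(r)_j},\qquad\text{hence}\qquad \mathbb E\frac mM=1,\quad \mathbb E\Big(\frac mM\Big)^j\le\frac{r^j}{(r)_j}. \tag{3.2}$$

Since $\bar a_t\rho_t(\beta_t)=\eta^N_{t-1}(\beta_{t-1})$, $\beta_0=Z$ and $\beta_n=1$, we have

$$W=\prod_{t=1}^nW_t,\qquad W_t=\frac{m_t}{M_t}\,\eta_t^N(H_t),\qquad \mathbb E_{t-1}W_t=1. \tag{3.3}$$

## 4. Likelihood-free twisting

A *twist* changes the conditional law of each time step $t$ by a positive density $\ell_t$, which may depend on the whole past. With $L=\prod_t\ell_t$, the twisted filter draws a run from $\widetilde{\mathbb P}=L\,\mathbb P$ and returns the unbiased estimate $\widehat Z/L$. The relative second moments of the untwisted and twisted estimates are

$$V=\mathbb E[W^2],\qquad \widetilde V=\mathbb E[W^2/L].$$

If $\ell_t$ is computed without evaluating $g$, it must remain a density when another simulator is substituted. We require slightly less.

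**Definition 4.1.** A twist is *likelihood-free* if, for every $t$ and every past, the same function $\ell_t$ has expectation at most one when time step $t$ is run with any other simulator that has positive hit probabilities.

The twist may still be tuned to the true $g$. Only its validity must not depend on that tuning.

**Definition 4.2.** A twist is *latent* if each time step is of one of the following two types, the type being fixed before the run.

1. *Additive:* $\ell_t=M_t^{-1}\sum_{i=1}^{M_t}\psi_t(k_t^i)$, where $\psi_t>0$, $\Phi_t(\psi_t)=1$, and $\psi_t$ may depend on all earlier time steps.
2. *Sequential:* $\ell_t=\prod_{i=1}^{M_t+1}\psi_t^i(k_t^i)$, where $\psi_t^i>0$, $\Phi_t(\psi_t^i)=1$, and $\psi_t^i$ may depend on all earlier particles, dead or alive. The twisted step must terminate almost surely.

To sample an additive step, draw one particle with latent law $\psi_t\Phi_t$ and continue with ordinary particles until there are $N$ hits in total. Then move the first particle to a uniform position among the first $M_t$. This is the alive twisted filter of [14] with a twisting function of the latent state.

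A sequential step draws $k_t^i$ from $\psi_t^i\Phi_t$ and passes it to the simulator. This covers every adaptive importance sampler that chooses the latent values and records the results in order.

Latent twists are likelihood-free. For an additive step, exchangeability shows that $\ell_t$ has expectation $\Phi_t(\psi_t)=1$ under any simulator. For a sequential step, the expectation is the probability that the twisted step terminates.

## 5. Optimal likelihood-free change in measure

We first consider the criterion of [14, 17], the growth rate $n^{-1}\log\widetilde V$. This section uses two further assumptions, for a constant $\Delta>1$.

**(B2)** $f_t(k,\cdot)\le\Delta f_t(k',\cdot)$ for all $t,k,k'$.

**(B3)** $a_t(k)\le\Delta a_t(k')$ for all $t,k,k'$.

Assumption (B2) follows from the mixing assumption of [14]. For a probability measure $\eta$, evaluate (3.1) with $\Phi=\eta f_t$ and define

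$$\sigma_t(\eta)=\rho(H^2)-\bar a,\qquad \widetilde\sigma_t(\eta)=\rho\big((1-a)H^2\big).$$

Put $\Sigma=\sum_{t=1}^n\sigma_t(\eta_{t-1})$ and $\widetilde\Sigma=\sum_{t=1}^n\widetilde\sigma_t(\eta_{t-1})$. The following theorem is proved in Section A of the appendix.

**Theorem 5.1.** *Assume (B1) and (B2). There are constants $C$ and $N_0$, depending only on $\Delta$, such that the following hold for all $n$ and all $N\ge N_0$.*

1. *The untwisted filter satisfies $|\log V-\Sigma/N|\le Cn/N^2$.*
2. *Every likelihood-free twist satisfies*
$$\log\widetilde V\ge\frac{\widetilde\Sigma}N-\frac{Cn}{N^2}\qquad\text{and}\qquad \log\widetilde V\ge\Big(1-p-\frac CN\Big)\log V .$$
3. *If (B3) also holds, the additive twist with $\psi_t\propto a_t\beta_t$ satisfies $\log\widetilde V\le\widetilde\Sigma/N+Cn/N^{3/2}$.*

Under (B1)–(B3), the algorithm of [14] with the right function is therefore optimal among all likelihood-free twists, to first order in $1/N$. That optimum is close to not twisting at all when $p$ is small. Since $\widetilde\Sigma\ge(1-p)n$, no likelihood-free twist attains the zero growth rate of the ideal twist when $N$ is large.

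## 6. Alive twisted particle marginal Metropolis–Hastings

We now drop (B2) and (B3). Twisting can then reduce the variance by an arbitrarily large factor, so we study the Markov chain directly.

Let $\pi(\theta)$ be the ABC posterior density and $q(\theta,\theta')$ a proposal density, both with respect to a $\sigma$-finite measure $d\theta$. Put $\varpi=\pi(\theta)q(\theta,\theta')$ and $\varpi'=\pi(\theta')q(\theta',\theta)$. The state of the twisted PMMH algorithm is a parameter together with a run. The algorithm proposes $\theta'$ and a new twisted run, and accepts them with probability

$$1\wedge\frac{\varpi'\,W'/L'}{\varpi\,W/L},$$

where primes refer to the proposal. For every twist, including $L=1$, this chain is reversible with respect to the same law $\pi(\theta)\,d\theta\,W\mathbb P_\theta$.

The *reduced run* is obtained by replacing every dead particle with a symbol $\dagger$. It determines $\widehat Z$ and all survivors. Let $\zeta$ be a measurable $[0,1]$-valued function of $\theta$, $\theta'$ and the current and proposed reduced runs. Define

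$$\alpha(\zeta)=\mathbb E\big[\zeta\,\mathbb I\{\text{the proposal is accepted}\}\big]$$

for the stationary untwisted chain, and define $\widetilde\alpha(\zeta)$ in the same way for the twisted chain. The acceptance rates are $\alpha=\alpha(1)$ and $\widetilde\alpha=\widetilde\alpha(1)$. Other choices of $\zeta$ give probability flows between sets, and bounded squared jump distances.

The next theorem is our main result. It and its corollary are proved in Section B.

**Theorem 6.1.** *Assume (B1), and use any latent twist at each $\theta$. Put $\delta=128p/(1-p)$, or $\delta=4p/(1-p)$ if all steps are sequential, and suppose that $\delta\le1$. Then, for every $n$, $\pi$, $q$ and $\zeta$,*

$$\widetilde\alpha(\zeta)\le\alpha(\zeta)+4\sqrt\delta, \tag{6.1}$$

$$\sqrt{\widetilde\alpha(\zeta)}\le\sqrt{\alpha(\zeta)}+\sqrt{2\delta\log(e/\delta)}. \tag{6.2}$$

The reason is that a latent twist must act on a particle before knowing whether it will hit. Most of its effect falls on dead particles, which add noise to $L$ and do not affect $\widehat Z$. A twist strong enough to change the law of the reduced run adds so much of this noise that few proposals are accepted. This is why the bounds do not grow with $n$ or $N$.

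The comparison in [14] is made through autocorrelation functions, and these are constrained too. For $\phi:\Theta\to[0,1]$ and $\tau>0$, let

$$\gamma_\tau=\sum_{j\ge0}\frac{\tau^j}{(1+\tau)^{j+1}}\operatorname{Cov}\big(\phi(\theta_0),\phi(\theta_j)\big)$$

be the stationary autocovariance of the untwisted chain at a geometric lag of mean $\tau$. Let $\widetilde\gamma_\tau$ be its twisted counterpart. Both are non-negative by reversibility.

**Corollary 6.2.** *Under the assumptions of Theorem 6.1,*

$$\sqrt{\widetilde\gamma_\tau}\ge\sqrt{\gamma_\tau}-\sqrt{\tau\delta\log(e/\delta)} .$$

Thus a latent twist cannot lower these autocovariances by a fixed amount until $\tau$ is at least of order $1/(p\log(1/p))$.

## 7. Examples

Take $n=2$, latent states $\{0,1\}$ and $K_2=K_1$. Let $\Theta=\{0,1\}$, let $q$ always propose the other value, and choose the prior so that the posterior is uniform. At $\theta=0$, all hit probabilities equal $p$ and we do not twist. At $\theta=1$, for a constant $\lambda>0$,

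$$\mu(1)=\lambda/N,\qquad a_1\equiv p,\qquad a_2(1)=p,\qquad a_2(0)=p/N^2. \tag{7.1}$$

A single simulator and two disjoint balls realise these probabilities. Both propositions of this section are proved in Section C.

**Proposition 7.1.** *In the model (7.1) the following hold.*

1. *For $\lambda=1/2$, any $p\le1/2$ and all large $N$, a sequential twist has $\widetilde\alpha\ge\alpha+c\sqrt p$, where $c>0$ is absolute.*
2. *For all small $p$, $\lambda=p\log(1/p)$ and all large $N$, a sequential twist has $\sqrt{\widetilde\alpha}\ge\sqrt\alpha+0.4\sqrt{p\log(1/p)}$.*
3. *Fix $p$, and let $N\to\infty$ and then $\lambda\to0$. At $\theta=1$ we have $V\to\infty$, whereas the additive twist $\psi_1\propto\beta_1$, $\psi_2=1$ has $\widetilde V\le2/p$. For this twist and $\phi(\theta)=\theta$, we have $\gamma_\tau\to1/4$ and $\widetilde\gamma_\tau\to1/(4+8p\tau)$.*
4. *In the same limit $\alpha\to0$. An alive filter that proposes from $\psi_1\mu$ and weights its survivors by $1/\psi_1$ gives a PMMH acceptance rate tending to one.*

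Parts 1 and 2 show that (6.1) and (6.2) are sharp up to constants. Part 3 shows that the range of lags in Corollary 6.2 is sharp up to the logarithm.

In part 4, Theorem 6.1 limits every latent twist to an acceptance rate of order $p\log(1/p)$. Weighting achieves a rate near one from the same function $\psi_1$, and is also unbiased for every simulator. The obstruction is therefore specific to twisting, and is not a limit on all simulation-based estimates.

The last example uses a twist that chooses which alive particle to discard.

**Proposition 7.2.** *Fix $N\ge3$. There are models indexed by $p$, satisfying (B1)–(B3) with $\Delta=3$, and likelihood-free twists such that*

$$\lim_{p\to0}\frac{\log\widetilde V}{\log V}\le1-\frac cN,\qquad \lim_{p\to0}(\widetilde\alpha-\alpha)>0,$$

*where $c>0$ is absolute.*

So the term $C/N$ in Theorem 5.1 is necessary, and Theorem 6.1 does not extend unchanged to all likelihood-free twists.

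## 8. Discussion

The alive filter is intended for rare hits. When hits are rare from every latent state, no choice of latent twisting function raises the PMMH acceptance rate by more than order $\sqrt p$. This does not contradict the gains reported in [14], whose experiments use the large relative tolerances $1.5$ and $3.5$.

For sequential twists, the proof of Theorem 6.1 uses only that the filter is unbiased and forgets its dead particles. It therefore also applies to the ABC particle filter with a fixed number of particles.

We have not shown that additive twists alone attain the order $\sqrt p$. Nor have we proved a PMMH bound for all likelihood-free twists. By Proposition 7.2, such a bound must involve $N$ as well as $p$.

## Appendix

### A. Proof of the result from Section 5

In this section $N$ is large, and all implied constants depend only on $\Delta$. By (B2), $\Delta^{-1}\le H\le\Delta$. We first turn one-step expansions into expansions for a whole run, using the standard representation of the filter semigroup [9, Chapter 4].

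**Lemma A.1.** *Let $(\varsigma_t)$ be one of the sequences $(\sigma_t)$, $(\widetilde\sigma_t)$, $(\widetilde\sigma_t/2)$, and let $b\in\{3/2,2\}$. Suppose that $U_t\ge0$ depends on the first $t$ time steps and that, uniformly in the past,*

$$\mathbb E_{t-1}U_t=1+\varsigma_t(\eta^N_{t-1})/N+O(N^{-b}),\qquad \mathbb E_{t-1}(U_t-1)^2=O(N^{-1}).$$

*Then $\log\mathbb E\prod_tU_t=N^{-1}\sum_t\varsigma_t(\eta_{t-1})+O(nN^{-b})$.*

*Proof.* Let $\Psi_{s,t}=\Psi_t\circ\dots\circ\Psi_{s+1}$, with $\Psi_{s,s}$ the identity. Put

$$F_s(\eta)=\sum_{t=s+1}^n\varsigma_t\big(\Psi_{s,t-1}(\eta)\big),\qquad X=F_s(\eta_s^N)-F_s(\rho_s).$$

We claim that

$$X=O(1),\qquad \mathbb E_{s-1}X=O(N^{-1}),\qquad \mathbb E_{s-1}X^2=O(N^{-1}). \tag{A.1}$$

Fix $t>s$. Scale $\beta_t$ to have supremum one, and let $c=\sup f_t(a_t)\le1$. Let $\varphi_0,\dots,\varphi_3$ be obtained by applying $c^{-1}f_t$ to $a_t$, $a_t\beta_t$, $a_t\beta_t^2$ and $a_t(1-a_t)\beta_t^2$. These functions take values in $[0,1]$, and $\varphi_1\ge\Delta^{-2}$. With $z_i=\eta(\varphi_i)$,

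$$\sigma_t(\eta)=z_0z_2/z_1^2-cz_0,\qquad \widetilde\sigma_t(\eta)=z_0z_3/z_1^2 .$$

Both expressions have bounded first and second derivatives in $z$.

For $\varphi$ one of the $\varphi_i$, we have $\Psi_{s,t-1}(\eta)(\varphi)=\eta(G\,P\varphi)/\eta(G)$. Here $G(k)$ is proportional to the probability of hits at times $s+1,\dots,t-1$ given $K_s=k$, and $P$ is the transition kernel from $s$ to $t-1$ conditioned on those hits. By (B2), we may take $\Delta^{-1}\le G\le1$. Also $P$ is a product of $t-1-s$ kernels satisfying $P_j(k,\cdot)\ge\Delta^{-2}P_j(k',\cdot)$. Hence the oscillation of $P\varphi$ is at most $\omega=(1-\Delta^{-2})^{t-1-s}$.

It follows that

$$Y:=\Psi_{s,t-1}(\eta_s^N)(\varphi)-\Psi_{s,t-1}(\rho_s)(\varphi)=\frac{\eta_s^N(G\bar\varphi)}{\eta_s^N(G)},$$

where $\rho_s(G\bar\varphi)=0$ and $|\bar\varphi|\le\omega$. The survivors are independent with law $\rho_s$. Therefore $|Y|\le\omega$ and $\mathbb E_{s-1}Y^2=O(\omega^2/N)$. By the Cauchy–Schwarz inequality,

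$$\mathbb E_{s-1}Y=\mathbb E_{s-1}\Big[\eta_s^N(G\bar\varphi)\Big(\frac1{\eta_s^N(G)}-\frac1{\rho_s(G)}\Big)\Big]=O(\omega/N).$$

Taylor's formula and summation of the geometric series in $t$ prove (A.1).

By (A.1) and the hypothesis on $U_s$,

$$\mathbb E_{s-1}[U_sX]=\mathbb E_{s-1}X+\mathbb E_{s-1}[(U_s-1)X]=O(N^{-1}).$$

Hence $\mathbb E_{s-1}[U_se^{X/N}]=\mathbb E_{s-1}U_s+O(N^{-2})$. Since $F_{s-1}(\eta^N_{s-1})=\varsigma_s(\eta^N_{s-1})+F_s(\rho_s)$, we obtain

$$\mathbb E_{s-1}\big[U_se^{F_s(\eta_s^N)/N}\big]=\exp\big\{F_{s-1}(\eta^N_{s-1})/N+O(N^{-b})\big\}.$$

Iterate from $s=n$ down to $s=1$. ∎

*Proof of Theorem 5.1.* One-step expectations and norms are conditional on the past. The variable $\bar a(M+1)$ is a sum of $N$ independent variables with mean one and uniformly bounded moments. Rosenthal's inequality gives $\|M/m-1\|_8=O(N^{-1/2})$. Together with (3.2) and (3.3), this yields

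$$\|m/M-1\|_4=O(N^{-1/2}),\qquad \|W_t-1\|_4=O(N^{-1/2}). \tag{A.2}$$

*Part 1.* We have $M^{-2}=1/(M)_2-1/(M)_3+O(1/(M)_4)$. So (3.2) gives $\mathbb E(m/M)^2=1+(1-\bar a)/N+O(N^{-2})$; compare [16, Proposition 2]. By independence,

$$\mathbb E W_t^2=\mathbb E\Big(\frac mM\Big)^2\Big(1+\frac{\rho(H^2)-1}r\Big)=1+\frac{\sigma_t(\eta^N_{t-1})}N+O(N^{-2}).$$

In view of (A.2), Lemma A.1 applies to $U_t=W_t^2$.

*Part 2.* We compare with a nearby simulator, as in the Chapman–Robbins argument [7]. Let $x=H/N$ and $d=(1+2ax+ax^2)^{1/2}$, both functions of $k$. Let $g'(\cdot\mid k)$ have density $(1+x)^2/d^2$ on $B_t$, and $1/d^2$ off $B_t$, with respect to $g(\cdot\mid k)$. Let $D_t$ be the likelihood ratio of time step $t$ under $g'$ and $g$.

Definition 4.1 gives $\mathbb E_{t-1}[\ell_tD_t]\le1$, so $\mathbb E[L\prod_tD_t]\le1$. By the Cauchy–Schwarz inequality,

$$\widetilde V\ge\Big(\mathbb E\prod_tU_t\Big)^2,\qquad U_t=W_t\sqrt{D_t}. \tag{A.3}$$

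Put $b_1=\Phi(a(1+x)/d)$ and $b_0=\Phi((1-a)/d)$. Summing over $M$ and the positions of the hits,

$$\mathbb EU_t=\rho\Big(\frac{H(1+x)}d\Big)b_1^r\sum_{i\ge r}\binom ir\frac ri\,b_0^{i-r}=\rho\Big(\frac{H(1+x)}d\Big)\Big(\frac{b_1}{1-b_0}\Big)^r .$$

Write $\widetilde\sigma=\widetilde\sigma_t(\eta_{t-1}^N)$. Since $(1+x)/d=1+(1-a)x+O(N^{-2})$, the first factor is $1+\widetilde\sigma/N+O(N^{-2})$. Also $b_1=\bar a(1+O(N^{-1}))$, and

$$1-b_0-b_1=\Phi\Big(\frac{a(1-a)x^2}{d(d+1+ax)}\Big)=\bar a\Big(\frac{\widetilde\sigma}{2N^2}+O(N^{-3})\Big).$$

The second factor is therefore $1-\widetilde\sigma/(2N)+O(N^{-2})$, and $\mathbb EU_t=1+\widetilde\sigma/(2N)+O(N^{-2})$.

Next, $\mathbb EU_t^2$ is the expectation of $W_t^2$ under $g'$. The hit probabilities of $g'$ are $a(1+O(N^{-1}))$, so this expectation is $1+O(N^{-1})$ by the calculation in part 1. Thus $\mathbb E(U_t-1)^2=O(N^{-1})$. Lemma A.1 and (A.3) give the first inequality.

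For the second, note that $\widetilde\sigma_t\ge(1-p)\sigma_t$. With part 1, this gives $\log\widetilde V\ge(1-p)\log V-O(n/N^2)$. Finally $\sigma_t\ge1-p\ge1/2$, so $\log V\ge n/(4N)$ for large $N$.

*Part 3.* Here $\psi=aH/\bar a\in[\Delta^{-2},\Delta^2]$. Given $M$ and the positions of the hits, $\ell_t$ is an average of at least $r$ independent bounded variables. Its conditional mean is $1+\bar a(m/M-1)(\rho(\psi)-\Phi^\dagger(\psi))$. Hence $\|\ell_t-1\|_4=O(N^{-1/2})$.

Take

$$U_t=W_t^2/\ell_t=2W_t-\ell_t+(W_t-\ell_t)^2/\ell_t .$$

By (A.2) and Hölder's inequality, $\mathbb E(U_t-1)^2=O(N^{-1})$ and

$$\mathbb EU_t=1+\mathbb E(W_t-\ell_t)^2+O(N^{-3/2}).$$

Let $S_j=\sum_{i\le j}(\mathbb I\{u^i\in B_t\}-a(k^i))H(k^i)$. Then $S_M/r=(M/m)(W_t-\ell_t)$ and $|S_{M+1}-S_M|\le\Delta$. It follows that $\|W_t-\ell_t-S_{M+1}/r\|_2=O(N^{-1})$. Wald's identity gives

$$\mathbb ES_{M+1}^2=(N/\bar a)\,\Phi\big(a(1-a)H^2\big)=N\widetilde\sigma .$$

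Thus $\mathbb EU_t=1+\widetilde\sigma/N+O(N^{-3/2})$, and Lemma A.1 completes the proof. ∎

### B. Proof of the main result from Section 6

Fix $\theta$ and cut the run into *moves*. An additive time step is one move, and each particle of a sequential time step is one move. After the run ends, the moves are empty and have density one. In this section $\ell_j$ is the density of move $j$, $\mathscr F_j$ is generated by the first $j$ moves, and $\mathbb E_j=\mathbb E[\,\cdot\mid\mathscr F_j]$.

Let $\bar X_j$ be move $j$ with its dead particles replaced by $\dagger$. Put

$$\mathscr G=\sigma(\bar X_1,\bar X_2,\dots),\qquad \mathscr F_j^-=\sigma(\mathscr F_{j-1},\bar X_j).$$

The filter forgets its dead particles. Precisely, $W$ is $\mathscr G$-measurable, and under $\mathbb P$ the law of $(\bar X_i)_{i>j}$ given $\mathscr F_j$ depends only on $\bar X_1,\dots,\bar X_j$.

Define

$$\bar\ell_j=\mathbb E[\ell_j\mid\mathscr F_j^-],\qquad d_j=\mathbb E_{j-1}\Big(\sqrt{\bar\ell_j}-1\Big)^2,\qquad s_j=\mathbb E_{j-1}\operatorname{Var}\big(\sqrt{\ell_j}\mid\mathscr F_j^-\big).$$

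The squared Hellinger distance $d_j$ measures how much the twist changes the reduced move. The quantity $s_j$ measures the noise that it puts on dead particles. The first lemma shows that the noise dominates.

**Lemma B.1.** *Under the assumptions of Theorem 6.1, $2d_j\le\delta s_j$ for every $j$.*

*Proof.* We condition on $\mathscr F_{j-1}$ and drop the indices.

*A single particle.* Here $\ell=\psi(k)$. Let $b=\Phi(\sqrt\psi)\le1$. Since $a\le p$, there is a Markov kernel $Q$ such that the untwisted and twisted laws of $\bar X$ are

$$(1-p)\delta_\dagger+p\,\Phi Q\qquad\text{and}\qquad(1-p)\delta_\dagger+p\,(\psi\Phi)Q,$$

where $\delta_\dagger$ is the point mass at $\dagger$. The squared Hellinger distance is jointly convex and decreases under Markov kernels. Hence $d\le p\,\Phi((\sqrt\psi-1)^2)=2p(1-b)$. On the other hand,

$$s=\min_c\Phi\big((1-a)(\sqrt\psi-c)^2\big)\ge(1-p)(1-b^2)\ge(1-p)(1-b).$$

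So $2d\le4ps/(1-p)$.

*An additive step.* Now $\delta\le1$ implies $p\le1/6$. Hence $m\ge12$ and $\psi^\dagger:=\Phi^\dagger(\psi)\le6/5$. Put $\varphi=\psi-\psi^\dagger$ and

$$v=\Phi\Big(\frac{\varphi^2}{2m}\wedge|\varphi|\Big),\qquad S(\varphi)=\frac1M\sum_{i=1}^r\varphi(\xi^i).$$

Then $\bar\ell=\psi^\dagger+S(\varphi)$ and $\mathbb E\bar\ell=1$. It suffices to prove that

$$d\le4pv\qquad\text{and}\qquad s\ge(1-p)v/16. \tag{B.1}$$

Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1=\varphi\,\mathbb I\{|\varphi|\le2m\}$. We have $(\sqrt{1+y}-1)^2\le y^2\wedge|y|$ for $y\ge-1$, and the function $y\mapsto y^2\wedge|y|$ is 2-Lipschitz. Since $\bar\ell-1=S(\varphi)-\mathbb ES(\varphi)$, it follows that

$$d\le\operatorname{Var}S(\varphi_1)+4\,\mathbb E|S(\varphi_2)|.$$

By (3.2) and $r\ge2$, we have $\mathbb EM^{-1}=1/m$, $\mathbb EM^{-2}\le2/m^2$ and $\operatorname{Var}(M^{-1})\le2/(rm^2)$. As $M$ is independent of the survivors,

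$$\operatorname{Var}S(\varphi_1)\le\frac{2r}{m^2}\rho(\varphi_1^2)=\frac2m\Phi(a\varphi_1^2),\qquad \mathbb E|S(\varphi_2)|\le\Phi(a|\varphi_2|).$$

This proves the first half of (B.1).

For the second half, condition on $\mathscr F^-$. Then $\sqrt\ell$ is a symmetric function of $M-r$ independent dead values with law $\Phi^\dagger$. Its variance is at least the sum of the variances of its conditional expectations given each one of them, because these are orthogonal projections after centring.

Suppose that $M>r$, and let $\chi(z)$ be the conditional expectation of $\sqrt\ell$ when one dead particle has $\psi$-value $z$. Thus $\chi(z)=\mathbb E\sqrt{R+z/M}$, where $R\ge0$ is the contribution of the other particles and $\mathbb ER\le\bar\ell$. For $z>z'$, Jensen's inequality gives

$$\chi(z)-\chi(z')\ge\mathbb E\frac{z-z'}{2M\sqrt{R+z/M}}\ge\frac{z-z'}{2M\sqrt{\bar\ell+z/M}} .$$

Let $z,z'$ be independent copies of $\psi$ under $\Phi^\dagger$. Then

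$$\operatorname{Var}(\sqrt\ell\mid\mathscr F^-)\ge\frac{M-r}{8M}\,\mathbb E_{z,z'}\frac{(z-z')^2}{M\bar\ell+z+z'}\ge\frac{M-r}{8M}\,\Phi^\dagger\Big(\frac{\varphi^2}{M\bar\ell+\psi+\psi^\dagger}\Big). \tag{B.2}$$

The last step is Jensen's inequality in $z'$, using the joint convexity of $(x,y)\mapsto x^2/y$. When $M=r$, (B.2) is trivial.

The weight $(M-r)/M$ has mean $1-\bar a$. Moreover $\mathbb E(M-r)=N(1-\bar a)/\bar a$ and $r\rho(\varphi)=m(1-\psi^\dagger)$. So the weighted mean of $M\bar\ell$ is

$$\frac{\mathbb E[(M-r)\bar\ell]}{1-\bar a}=\frac{N\psi^\dagger}{\bar a}+m(1-\psi^\dagger)=m\Big(1+\frac{\psi^\dagger}r\Big)\le1.6\,m .$$

Also $\psi+\psi^\dagger\le|\varphi|+2.4\le|\varphi|+0.4\,m$. Taking expectations in (B.2), and applying Jensen's inequality with this weight, we obtain

$$s\ge\frac{1-\bar a}8\,\Phi^\dagger\Big(\frac{\varphi^2}{2m+|\varphi|}\Big)\ge\frac{1-p}8\,\Phi\Big(\frac{\varphi^2}{2m+|\varphi|}\Big)\ge\frac{1-p}{16}\,v .\qquad∎$$

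We now pass from moves to runs. Define

$$\bar L=\prod_j\bar\ell_j,\qquad L^\circ=L/\bar L,\qquad \kappa=(1-\bar L^{-1/2})\vee0,\qquad A=\sum_js_j .$$

The next lemma says that $L^\circ$ is pure noise, and that $\kappa$ is small unless the accumulated noise $A$ is large. Its proof uses standard techniques for Hellinger processes [11, Chapters IV and V].

**Lemma B.2.** *Under the assumptions of Theorem 6.1:*

1. $\mathbb E[L^\circ\mid\mathscr G]=1$;
2. $\mathbb E[\sqrt{WL}\,e^{A/2}]\le1$;
3. $\mathbb E[L\kappa^2\,\mathbb I\{A\le z\}]\le\delta z/2$ *for all $z\ge0$;*
4. $\mathbb E[W^{1/4}L^{3/4}\kappa]\le\sqrt\delta$.

*Proof.* 1. Let $\mathbb P^\circ$ generate move $j$ with density $\ell_j/\bar\ell_j$. This density has conditional mean one given $\mathscr F_j^-$. So $\bar X_j$ has the same law given $\mathscr F_{j-1}$ under $\mathbb P^\circ$ and $\mathbb P$. That law depends only on the earlier reduced moves, so the two measures agree on $\mathscr G$. In particular the run terminates under $\mathbb P^\circ$. Hence $\mathbb P^\circ=L^\circ\mathbb P$, and the claim follows.

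2\. The martingale $W^{(j)}=\mathbb E_jW$ depends only on $\bar X_1,\dots,\bar X_j$, so it is $\mathscr F_j^-$-measurable. By the Cauchy–Schwarz inequality,

$$\mathbb E_{j-1}\sqrt{W^{(j)}\ell_j}=\mathbb E_{j-1}\Big[\sqrt{W^{(j)}}\,\mathbb E\big(\sqrt{\ell_j}\mid\mathscr F_j^-\big)\Big]\le\sqrt{W^{(j-1)}(1-s_j)}\le\sqrt{W^{(j-1)}}\,e^{-s_j/2}.$$

Thus $\sqrt{W^{(j)}}\prod_{i\le j}\sqrt{\ell_i}\,e^{s_i/2}$ is a non-negative supermartingale started at one. Apply Fatou's lemma.

3\. Replace $\ell_j$ by one from the first $j$ for which $s_1+\dots+s_j>z$. This rule is predictable and changes nothing on $\{A\le z\}$. By Lemma B.1, the modified densities satisfy $\sum_jd_j\le\delta z/2$.

Let $L_j$ and $L_j^\circ$ be the modified partial products, each of mean one. Since $\mathbb E_{j-1}[\ell_j\bar\ell_j^{-1/2}]=1-d_j/2$, the process

$$\sqrt{L_jL_j^\circ}\Big/\prod_{i\le j}(1-d_i/2)$$

is a martingale of mean one. Its denominator is at least $1-\delta z/4$. Hence $\mathbb E\sqrt{L_jL_j^\circ}\ge1-\delta z/4$, that is,

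$$\mathbb E\big(\sqrt{L_j}-\sqrt{L_j^\circ}\big)^2\le\delta z/2 .$$

Now use Fatou's lemma and $L\kappa^2\le(\sqrt L-\sqrt{L^\circ})^2$.

4\. By part 3,

$$\mathbb E[L\kappa^2e^{-A/2}]=\int_0^\infty\tfrac12e^{-z/2}\,\mathbb E[L\kappa^2\mathbb I\{A\le z\}]\,dz\le\delta .$$

Combine this with part 2 by the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 6.1.* All integrals are with respect to $d\theta\,d\theta'\,\mathbb P_\theta\,\mathbb P_{\theta'}$. Put

$$J=\varpi W\wedge\varpi'W',\qquad \widetilde J=\varpi WL'\wedge\varpi'W'L,\qquad J^\circ=\varpi WL^{\circ\prime}\wedge\varpi'W'L^\circ .$$

Then $\alpha(\zeta)=\int\zeta J$ and $\widetilde\alpha(\zeta)=\int\zeta\widetilde J$. Condition on the two reduced runs. Concavity of the minimum and Lemma B.2(1) give

$$\int\zeta J^\circ\le\alpha(\zeta). \tag{B.3}$$

Since $L^\circ\ge(1-\kappa)^2L$, we also have

$$J^\circ\ge\big(1-(\kappa\vee\kappa')\big)^2\,\widetilde J. \tag{B.4}$$

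In particular $\widetilde J-J^\circ\le2(\kappa+\kappa')\widetilde J$. Bound $\widetilde J$ by $(\varpi WL')^{1/4}(\varpi'W'L)^{3/4}$. Lemma B.2(4) and Hölder's inequality give

$$\int\kappa\widetilde J\le\iint\varpi^{1/4}\varpi'^{3/4}\;\mathbb E_\theta[W^{1/4}L^{3/4}\kappa]\;\mathbb E_{\theta'}[L'^{1/4}W'^{3/4}]\,d\theta\,d\theta'\le\sqrt\delta .$$

The same bound holds for $\kappa'$ by symmetry. With (B.3), this proves (6.1).

Next, (B.3), (B.4) and Minkowski's inequality give

$$\sqrt{\widetilde\alpha(\zeta)}\le\sqrt{\alpha(\zeta)}+\Big(2\int\kappa^2\widetilde J\Big)^{1/2}.$$

On $\{A\le z\}$ use $\widetilde J\le\varpi'W'L$. On $\{A>z\}$ use $\kappa\le1$ and $\widetilde J\le(\varpi\varpi'\,WL\,W'L')^{1/2}$. Parts 2 and 3 of Lemma B.2 give

$$\int\kappa^2\widetilde J\le\delta z/2+e^{-z/2}.$$

The choice $z=2\log(1/\delta)$ proves (6.2). ∎

*Proof of Corollary 6.2.* We follow the variational argument of [6]; see also [4, Section 4]. Centre $\phi$, and work in $L^2$ of the common invariant law. Let $\mathcal K$ and $\widetilde{\mathcal K}$ be the two kernels, with Dirichlet forms $\mathcal E$ and $\widetilde{\mathcal E}$. Put $F=(I+\tau(I-\mathcal K))^{-1}\phi$. Then

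$$\gamma_\tau=\langle\phi,F\rangle=\|F\|^2+\tau\mathcal E(F).$$

The function $F$ is a convex combination of the $\mathcal K^j\phi$. It therefore depends only on $(\theta,W)$ and has oscillation at most one. Applying (6.2) to $\zeta=(F-F')^2$ gives

$$\widetilde{\mathcal E}(F)^{1/2}\le\mathcal E(F)^{1/2}+\sqrt{\delta\log(e/\delta)} .$$

Put $\varepsilon=\sqrt{\tau\delta\log(e/\delta)}$. The Cauchy–Schwarz inequality for the positive operator $I+\tau(I-\widetilde{\mathcal K})$ yields

$$\gamma_\tau\le\sqrt{\widetilde\gamma_\tau}\,\big(\|F\|^2+\tau\widetilde{\mathcal E}(F)\big)^{1/2}\le\sqrt{\widetilde\gamma_\tau}\,(\sqrt{\gamma_\tau}+\varepsilon).$$

Hence $\sqrt{\widetilde\gamma_\tau}\ge\sqrt{\gamma_\tau}-\varepsilon$. ∎

### C. Proofs of the results from Section 7

*Proof of Proposition 7.1.* Fix $p$ and $\lambda$, and let $N\to\infty$. At $\theta=0$, (3.2) and (3.3) show that $W\to1$ in $L^2$.

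At $\theta=1$, let $S$ and $S'$ count the survivors and the dead particles in state 1 at time one, and let $T=S+S'$. The pair $(S,S')$ converges in law to independent Poisson variables with means $\lambda$ and $\lambda(1-p)/p$. We use the same letters for the limits. By (3.3), $W=S/\lambda+o_{\mathbb P}(1)$. The limit has mean one, so $W$ is uniformly integrable.

Let $\Lambda>0$ grow at most exponentially, with $\mathbb E\Lambda(T)=1$ in the limit. Reweight the joint law of the first $\lfloor N/p-N^{2/3}\rfloor$ latent proposals by $\Lambda$ of their number of ones, and normalise. Taking successive conditional laws shows that this is a sequential twist. With probability tending to one, the time step uses all of these proposals and draws no further ones. Hence $L=\Lambda(T)+o_{\mathbb P}(1)$, and

$$\alpha\to\mathbb E[1\wedge S/\lambda],\qquad \widetilde\alpha\to\mathbb E[\Lambda(T)\wedge S/\lambda].$$

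1\. Let $j$ be a mode of $S'$, and take $\Lambda(T)=1+\frac12\big(\mathbb I\{T>j\}-\mathbb P(T>j)\big)$. Then $\Lambda\le2$, and $S/\lambda$ is either zero or at least 2. The limit of $\widetilde\alpha-\alpha$ is therefore

$$\tfrac12\operatorname{Cov}\big(\mathbb I\{T>j\},\mathbb I\{S\ge1\}\big)\ge\tfrac12\,\mathbb P(S=0)\,\mathbb P(S\ge1)\,\mathbb P(S'=j).$$

Since $\operatorname{Var}S'\le1/(2p)$, Chebyshev's inequality shows that $\mathbb P(S'=j)$ is at least an absolute constant times $\sqrt p$.

2\. Let $h=\log(1/p)$ and $\Lambda(T)=2^Te^{-h}$. Reweighting by $\Lambda$ doubles both Poisson means. The limit of $\alpha$ is at most $\lambda$. The limit of $\widetilde\alpha$ is at least

$$\widetilde{\mathbb P}\big(S=1,\ \Lambda(T)\le1/\lambda\big)=2\lambda e^{-2\lambda}\;\widetilde{\mathbb P}\big((1+S')\log2\le2h-\log h\big).$$

As $p\to0$, $S'/h\to2$ in $\widetilde{\mathbb P}$-probability. Since $\log2<1$, the display is $(2-o(1))\lambda$. Finally, $\sqrt2-1>0.4$.

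3\. Fatou's lemma gives $\liminf_NV\ge1/\lambda$. Here $\psi_1=H_1$, so $W_1\le\ell_1/p$. Together with $\mathbb E_1W_2^2\le2$, this gives $\widetilde V\le2/p$.

Moreover $L=pT/\lambda+o_{\mathbb P}(1)$, and this limit has mean one. Under $\widetilde{\mathbb P}$, therefore, $W/L$ converges in law to $S/(pT)$ with $(S,T)$ size-biased by $T$. As $\lambda\to0$, this tends to a variable that equals $1/p$ with probability $p$ and zero otherwise.

These limits have mean one, so the size-biased laws of the estimates converge too. The acceptance probability is continuous wherever the current estimate is positive. Hence the finite-dimensional laws of the stationary twisted parameter process converge to those of a chain that flips with probability $p$. Its autocovariances are $(1-2p)^j/4$, which gives the limit of $\widetilde\gamma_\tau$. Since $\alpha\to0$, we have $\gamma_\tau\to1/4$.

4\. At $\theta=1$, run Algorithm 1 with initial law $\psi_1\mu$ and multiply its estimate by $\eta_2^N(1/\psi_1)$. Since $K_2=K_1$, conditioning on time step one and using (3.2) shows that this is unbiased for $Z$.

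Now $(\psi_1\mu)(0)=O(1/N)$ and $a_2(0)=p/N^2$. So $r/M_1$ and $r/M_2$ both tend to $p$, and with probability tending to one all survivors at time two are in state 1. The estimate is $(1+o_{\mathbb P}(1))p^2\lambda/N=(1+o_{\mathbb P}(1))Z$. Hence the acceptance rate tends to one. ∎

*Proof of Proposition 7.2.* Take $n=2$, with $\mu$ uniform on $\{0,1\}$, $f_2(k,\{k\})=3/4$, $a_1\equiv p$ and $a_2(k)=p(1+k)/2$. Use this model at both values of $\theta\in\{0,1\}$, with a uniform prior and the proposal of Section 7. Then $H_1$ takes the values $5/6$ and $7/6$, and has variance $1/36$.

Let $\bar H_j=j^{-1}\sum_{i\le j}H_1(\xi_1^i)$, and take $\ell_1=\bar H_r/\bar H_N$ and $\ell_2=1$. The $N$ alive particles are exchangeable under every simulator, so $\mathbb E[\bar H_r\mid\bar H_N]=\bar H_N$. The twist is therefore likelihood-free and leaves the law of $\bar H_N$ unchanged.

As $p\to0$, $m_t/M_t$ converges in law to $G_t$, where $r/G_1$ and $r/G_2$ are independent gamma variables with shape $N$ and scale one. Its second moment converges to $r/(r-1)$, by (3.2) and Fatou's lemma. The untwisted and twisted relative estimates thus converge in law to $G_1G_2\bar H_r$ and $G_1G_2\bar H_N$, and

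$$V\to\Big(\frac r{r-1}\Big)^2\Big(1+\frac1{36r}\Big),\qquad \widetilde V\to\Big(\frac r{r-1}\Big)^2\Big(1+\frac1{36N}\Big).$$

The logarithms of these limits are of order $1/N$ and differ by order $1/N^2$. This proves the first claim.

Each acceptance rate is the mean of the minimum of two independent relative estimates. The function $(h,h')\mapsto\mathbb E[G_1G_2h\wedge G_1'G_2'h']$ is strictly concave in each argument, because $G_1G_2$ has a positive density on $(0,\infty)$. Since $\bar H_N=\mathbb E[\bar H_r\mid\bar H_N]$ and $\bar H_r\ne\bar H_N$ with positive probability, Jensen's inequality proves the second claim. ∎
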